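# The Law of Parsimony in Fine-Tuning Deep Linear Networks: It Holds under Balance and Breaks at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation rests on the belief that a low-rank change of the task causes a low-rank change of the weights. The law of parsimony supports this belief for deep linear networks, but it assumes orthogonal weights. In this work, we determine what becomes of the law when gradient flow starts from arbitrary pretrained weights. For balanced networks of any depth, and for all networks of depth two, the whole trajectory stays near a fixed subspace whose dimension is polylogarithmic in the condition number and the accuracy. From depth three on, this fails generically: any small random perturbation of the weights gives the update a power-law spectrum. In the worst case the necessary rank is exponential in a power of the condition number, and we prove an upper bound of the same form. In particular, a rank-one task can produce an update of rank proportional to the width, although the condition number and the training time are polylogarithmic in the width. As applications, we compress the fine-tuning of balanced networks, and we separate low-rank adapters from full fine-tuning on a rank-one task.

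## 1 Introduction

Pretrained networks are routinely adapted through low-rank updates of their weights [5]. One of the main theoretical arguments for this practice [2, 3] is the *law of parsimony* of Yaras, Wang, Hu, Zhu, Balzano and Qu [1]. When a deep linear network learns a rank-$r$ target from scaled orthogonal weights, gradient descent acts nontrivially only on a fixed $2r$-dimensional subspace of each layer.

Orthogonality is essential to their proof, because it makes every vector a singular vector. Pretrained weights have no such symmetry, and measured fine-tuning updates have long spectral tails [6, 7]. It is therefore unclear whether a simple task leads to a simple update, even in a linear network.

**Contributions.** We answer this question for deep linear networks with arbitrary weights:

> *Fine-tuning is parsimonious when the pretrained layers are **balanced**. Without balance, **three layers** suffice to spread a rank-one task over a constant fraction of all directions.*

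The table gives the dimension needed to contain the whole trajectory to accuracy $\delta$. It refers to a small rank-one change of the task and to layers of condition number $\kappa$.

| Pretrained network | Dimension needed |
|---|---|
| Balanced, any depth | $O(\log^2(\kappa/\delta))$ |
| Arbitrary, depth $2$ | $O(\log^2(\kappa/\delta))$ |
| Randomly perturbed, depth $\ge3$ | $\delta^{-\Theta(1)}$ |
| Worst case, depth $\ge3$ | $\exp(\kappa^{\Theta(1)})$, already at $\delta=1/2$ |

These results have two consequences.

- **Compressed fine-tuning.** For a balanced network, a small adapter chosen before training reproduces the trajectory of full fine-tuning. Every stationary point of pretraining with weight decay is balanced.
- **A separation from low-rank adapters.** On some rank-one tasks, every update that halves the residual either has nearly full rank or is much larger than the update found by full fine-tuning.

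**Notations and Organization.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices, and $\sigma_k$ for the $k$-th largest singular value. We set $W_{j:i}=W_j\cdots W_i$, and empty products equal $I$. The constants $c,C>0$ depend only on the depth and may change between lines. Section 2 describes the problem, Section 3 states the main results, and Section 4 gives the applications. Related work is discussed in Section 5, and all proofs are in the appendix.

## 2 Problem Formulation

**Basic Setup.** Consider a linear network $x\mapsto W_{L:1}x$ of depth $L\ge2$ with pretrained weights $W_l(0)\in\mathbb R^{d\times d}$. Rectangular layers can be padded with zeros. As in [1], the data $(X,Y)$ are whitened, so that $XX^\top=I$. Up to a constant, the squared loss is
$$\ell=\tfrac12\|W_{L:1}-\Phi\|_F^2,\qquad \Phi=YX^\top .$$
We call
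$$E=\Phi-W_{L:1}(0)$$
the *shift*, and write $r=\operatorname{rank}E$ and $\varepsilon=\|E\|_F$. For example, the shift has rank at most $r$ if the pretrained network fits all but $r$ of the samples.

**Fine-Tuning via Gradient Flow.** Let $R=W_{L:1}-\Phi$, $P_l=W_{L:l+1}$ and $Q_l=W_{l-1:1}$. We train all weights by gradient flow, so that
$$\dot W_l=-P_l^\top RQ_l^\top,\qquad \dot R=-\sum_{l=1}^L P_lP_l^\top R\,Q_l^\top Q_l. \tag{1}$$
The update is $\Delta_l(t)=W_l(t)-W_l(0)$, and $\Delta=(\Delta_1,\dots,\Delta_L)$. The residual norm $\rho(t)=\|R(t)\|_F$ is nonincreasing.

We use two properties of the pretrained network.

- It is **balanced** if $W_{l+1}^\top(0)W_{l+1}(0)=W_l(0)W_l^\top(0)$ for all $l<L$.
- It is **$\kappa$-conditioned**, for $\kappa\ge2$, if all singular values of all $W_l(0)$ lie in $[1/\kappa,1]$.

**Measuring Parsimony.** Let $k(T,\delta)$ be the least $k$ for which there are orthogonal projectors $\Pi_0,\dots,\Pi_L$ of rank at most $k$ with
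$$\|\Delta_l(t)-\Pi_l\Delta_l(t)\Pi_{l-1}\|_F\le\delta\varepsilon\qquad\text{for all } l \text{ and all } t\le T. \tag{2}$$

## 3 A Law of Parsimony for Pretrained Networks

The following normalization can always be achieved by rescaling the weights, the target and time.

**Assumption 1.** We have $\|W_l(0)\|\le1$ for all $l$, and $0<\varepsilon\le1$.

Our first theorem allows shifts of any size and does not assume that training converges.

**Theorem 1.** *Suppose Assumption 1 holds. Let $T\ge2$ and $0<\delta\le1/2$, and put $\Lambda=\int_0^T\sqrt{\rho(t)}\,dt\le T\sqrt\varepsilon$.*

- ***Case 1.*** *If the network is balanced, then*
$$k(T,\delta)\le Cr\,\log T\,\big(\Lambda+\log(T/\delta)\big).$$
- ***Case 2.*** *If $L=2$, then for arbitrary weights*
$$k(T,\delta)\le Cr\,(\Lambda+\log T)\,\log(T/\delta).$$
- ***Case 3.*** *For arbitrary depth and weights,*
$$k(T,\delta)\le r\,(e^T/\delta)^C .$$

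For moderate shifts the flow converges, and the bounds hold for all time.

**Corollary 1.** *Suppose the network is $\kappa$-conditioned and $\varepsilon\le c\kappa^{-4L}$. Then $\rho(t)\le\varepsilon\exp(-\kappa^{-2L}t/2)$, the limit $\Delta(\infty)$ exists, and*
$$k(\infty,\delta)\le\begin{cases}Cr\log^2(\kappa/\delta)&\text{in Cases 1 and 2},\\ r\,(\kappa/\delta)^{C\kappa^{2L}}&\text{in Case 3}.\end{cases}$$

The last bound is polynomial in $1/\delta$ and exponential in a power of $\kappa$. Both losses are unavoidable from depth three on. The first one occurs for typical networks.

**Theorem 2 (Generic power law).** *Let $L\ge3$, and let $\bar W_1,\dots,\bar W_L$ be arbitrary matrices with singular values in $[2/\kappa,1/2]$. Fix $\bar E$ with $\|\bar E\|_F=1$ and rank $r\le cd$. Set*
$$W_l(0)=\bar W_l+\gamma G_l,\qquad E=\varepsilon\bar E,$$
*where $0<\gamma\le1/(3\kappa)$ and the $G_l$ have independent $\mathcal N(0,1/d)$ entries. With probability at least $1-Ce^{-cd}$, the following holds for every $k\le cd$. For at least $99\%$ of the values $\varepsilon\in(0,c\kappa^{-4L})$,*
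$$\sigma_k(\Delta_l(\infty))\ge\varepsilon\,(2rk)^{-C\log(1/\gamma)}\qquad\text{for all } l. \tag{3}$$

The second loss occurs in the worst case.

**Theorem 3 (Rank explosion).** *Let $L\ge3$ and $d=12(2^m-1)$ with $m$ large. There are a $\kappa$-conditioned network and a rank-one shift with*
$$\kappa\le(\log d)^C,\qquad(\log d)^{-C}\le\varepsilon\le c\kappa^{-4L},$$
*such that $k(\infty,1/2)\ge cd$. Moreover, for each fixed $\theta\in(0,1)$, as $d\to\infty$,*
$$\sum_{k\le d^\theta}\sigma_k^2(\Delta_2(\infty))=(\theta+o(1))\,\|\Delta(\infty)\|_F^2 . \tag{4}$$

**The role of balance.** Every stationary point of a weight-decayed loss is balanced, whatever the pretraining data. This follows from the identity $W_{l+1}^\top\nabla_{W_{l+1}}\ell=(\nabla_{W_l}\ell)W_l^\top$, which holds for every differentiable loss of the product. Any linear network can also be balanced without changing its function, by taking the $L$-th root of the singular values of $W_{L:1}$. For the network of Theorem 3, doing so lowers $k(\infty,1/2)$ from order $d$ to $O((\log\log d)^2)$. Hence the pretrained function and the task do not determine the rank of fine-tuning.

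**The role of depth.** In training from small initialization, depth strengthens the bias toward low rank [1]. In fine-tuning it can have the opposite effect. Passing from two layers to three raises the worst-case dimension from polylogarithmic in $\kappa$ to $\exp(\kappa^{\Theta(1)})$.

**Long tails from a simple task.** In Theorem 2 the data are white, the task may have rank one, and training is noiseless. The range of $\varepsilon$ depends on neither $d$ nor $k$. Misalignment of the pretrained layers alone produces a power-law tail that extends to a constant fraction of the width.

**Comparison to prior arts.** For scaled orthogonal weights, the subspace built in Case 1 has dimension at most $2r$ and the error vanishes, in agreement with [1]. Theorem 2 shows that this exact law is fragile. After a small random perturbation of those weights, not even a logarithmic law remains.

## 4 Applications

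### 4.1 Application I: Compressing the Fine-Tuning of Balanced Networks

Let $V_l\in\mathbb R^{d\times k}$ have orthonormal columns, and consider the adapter
$$\widehat W_l=W_l(0)+V_lZ_lV_{l-1}^\top,\qquad Z_l\in\mathbb R^{k\times k}. \tag{5}$$
We train only the $Z_l$, by gradient flow from zero.

**Corollary 2.** *In Case 1 of Theorem 1, there are bases $V_l$ with $k\le Cr\log T\,(\Lambda+\log(T/\delta))$ such that*
$$\|\widehat W_l(t)-W_l(t)\|_F\le\delta\varepsilon\qquad\text{for all } l \text{ and all } t\le T.$$
*The bases are computed from the pretrained weights, $E$, $T$, $\delta$ and an upper bound on $\Lambda$.*

In the setting of Corollary 1 we have $\Lambda\le C$. The number $Lk^2$ of trained parameters is then $r^2$ times a polylogarithmic factor, whatever the width.

### 4.2 Application II: Separating Low-Rank Adapters from Full Fine-Tuning

In an invertible linear network, a rank-one adapter can always represent a rank-one shift [8]. We show that it may have to move much farther than full fine-tuning does, and that raising its rank almost to the width does not help.

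**Theorem 4.** *Consider the network and the shift of Theorem 3. Let $\Delta'$ be any update, obtained by any method, such that*
$$\|(W(0)+\Delta')_{L:1}-\Phi\|_F\le\varepsilon/2,\qquad\|\Delta'\|_F\le(\log d)\,\|\Delta(\infty)\|_F .$$
*Then $\operatorname{rank}\Delta_2'\ge cd/\log^4d$.*

## 5 Conclusion

A width-independent law of parsimony holds from arbitrary pretrained weights. It is logarithmic for balanced or two-layer networks, and it can be exponentially weak otherwise. We have not determined the exponent in $\exp(\kappa^{\Theta(1)})$ or whether the term $\Lambda$ is necessary. We also do not treat finite step sizes or non-whitened data.

The restriction to linear networks cannot simply be dropped. Take $W_2\,\mathrm{ReLU}(W_1x)$ with $W_1=W_2=I$ and standard Gaussian inputs. Let the teacher have second layer $I+ue_1^\top$, where $u=(0,1,\dots,1)^\top/\sqrt{d-1}$. The first-layer gradient is then $-\frac14ue_1^\top-\frac1{2\pi}\operatorname{diag}(u)$, which has no accurate approximation of width-independent rank.

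**Low-dimensional training dynamics.** The exact laws in [1, 2] require scaled orthogonal weights. The work [4] gives per-step bounds for smooth two-layer networks from small semi-orthogonal initialization. Invariant hidden subspaces for general linear networks appear in [14], where they serve to remove excess hidden width. Products of the initial matrices, as in our Case 3, also underlie the infinite-width limit in [13]. We use the conservation law of [10], the boundedness argument of [11], and a standard lazy-training estimate [12].

**Low-rank adaptation.** The work [8] characterizes what adapters can represent, and [9] relates rank to accuracy under gradient flow without reference to a particular architecture. Our results concern the update that full fine-tuning selects, and how the interaction between layers determines its rank.

**Comparison to existing works.** To first order in $\varepsilon$, fine-tuning solves a linear matrix equation with $L$ terms. For two terms, exponential singular value decay is classical [15]. For more terms, Kressner and Uschmajew [16] prove algebraic decay by bounding the rank growth of an iteration. Theorem 1 gives bounds of both types for the entire nonlinear trajectory. Its third case is a propagation estimate in the style of Lieb and Robinson [17].

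The lower bounds borrow three further ideas. Theorem 2 uses a quantitative form of dimension expansion [18]. Theorem 3 encodes matrix relations through a few subspaces, as in [19]. It also uses a clock construction like those that trade spectral gap for entanglement in spin chains [20]. To our knowledge, the resulting lower bounds for fine-tuning and the dichotomy in depth and balance are new.

## References

[1] C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154.

[2] C. Yaras, P. Wang, L. Balzano, Q. Qu. Compressible dynamics in deep overparameterized low-rank learning & adaptation. ICML, 2024.

[3] L. Balzano et al. An overview of low-rank structures in the training and adaptation of large models. arXiv:2503.19859.

[4] A. S. Xu, C. Yaras, M. Asato, Q. Qu, L. Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208.

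[5] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[6] D. Biderman et al. LoRA learns less and forgets less. arXiv:2405.09673.

[7] M. U. Altaf. Rank measures of fine-tuning updates need a noise baseline. arXiv:2610.22438.

[8] Y. Zeng, K. Lee. The expressive power of low-rank adaptation. ICLR, 2024.

[9] M. Rushka, D. Klabjan. Rank-accuracy trade-off for LoRA: A gradient-flow analysis. arXiv:2602.10212.

[10] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[11] B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. Inf. Inference, 2022.

[12] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[13] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. Comm. Pure Appl. Math., 2024.

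[14] Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272.

[15] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.

[16] D. Kressner, A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. Linear Algebra Appl., 2016.

[17] E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. Comm. Math. Phys., 1972.

[18] A. Lubotzky, E. Zelmanov. Dimension expanders. J. Algebra, 2008.

[19] S. Brenner. Endomorphism algebras of vector spaces with distinguished sets of subspaces. J. Algebra, 1967.

[20] D. Gottesman, M. Hastings. Entanglement versus gap for one-dimensional spin systems. New J. Phys., 2010.

[21] B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.

---

# Appendix

Letters introduced within a proof are local to that proof. The Jacobian of the product at time $t$ is
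$$J_t(X_1,\dots,X_L)=\sum_lP_lX_lQ_l .$$
With this notation, (1) reads $\dot\Delta=-J_t^\top R$ and $\dot R=-J_tJ_t^\top R$. We write $J_0^\dagger E$ for the minimum-norm solution of $J_0X=E$.

## A Proofs in Section 3

**Lemma 1.** *(i) Under Assumption 1, $\|W_l(t)\|\le C$ for all $l$ and all $t\ge0$.*

*(ii) Suppose the network is $\kappa$-conditioned. Put $\mu=\kappa^{-2L}$ and assume $\varepsilon\le c\mu^2$. Then*
$$\rho(t)\le\varepsilon e^{-\mu t/2},\qquad\|\Delta(\infty)-\Delta(t)\|_F\le\frac{C\varepsilon}{\mu}e^{-\mu t/2},\qquad\|\Delta(\infty)-J_0^\dagger E\|_F\le\frac{C\varepsilon^2}{\mu^3}.$$
*These bounds also hold for complex $E$, with unconjugated transposes in (1), and $\Delta(\infty)$ is holomorphic in $E$.*

*Proof.* (i) By (1), the matrices $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are constant in time. Their norms are at most $1$. Let $b=\max_l\|W_l\|$ and suppose $b^2\ge L$. Then $\|W_1\|^2\ge b^2-L$. Replacing $W_{l+1}^\top W_{l+1}$ by $W_lW_l^\top$ for $l=L-1,\dots,1$ gives
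$$\|W_{L:1}^\top W_{L:1}-(W_1^\top W_1)^L\|\le Cb^{2L-2}.$$
Since $\|W_{L:1}\|\le1+2\varepsilon\le3$, we obtain $(b^2-L)^L\le9+Cb^{2L-2}$. Hence $b\le C$.

(ii) We have $J_0J_0^\top\succeq\mu I$. As long as $\|\Delta\|_F$ is at most a small multiple of $\mu$, the Hermitian part of $J_tJ_t^\top$ is at least $\mu/2$. During that time, $\rho(t)\le\varepsilon e^{-\mu t/2}$ and $\|\Delta\|_F\le C\int\rho\le C\varepsilon/\mu$. Because $\varepsilon\le c\mu^2$, the condition never fails. This proves the first two bounds, and holomorphy follows from uniform convergence.

Finally,
$$\Delta(\infty)=-J_0^\top\!\int_0^\infty R\,dt+O(\varepsilon^2/\mu^2),\qquad J_0\Delta(\infty)=E+O(\varepsilon^2/\mu^2).$$
The first identity controls the component of $\Delta(\infty)$ in $\ker J_0$. The second controls the orthogonal component, since $\|J_0^\dagger\|\le\mu^{-1/2}$. ∎

### A.1 Proof of Theorem 1

**Case 1.** The idea is that each row and column of the update depends holomorphically on the corresponding pretrained singular value.

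Balance and the polar decomposition give $W_l(0)=U_lSU_{l-1}^\top$, where the $U_l$ are orthogonal and $S=\operatorname{diag}(s_1,\dots,s_d)$ with $s_i\in[0,1]$. After changing bases, we may assume $W_l(0)=S$. Let $V$ be an orthonormal basis of the sum of the row and column spaces of $E$. It has at most $2r$ columns.

*A linear system for each coordinate.* Fix $i$ and put $s=s_i$. Define
$$b_l=\Delta_le_i,\qquad a_l=\Delta_l^\top e_i,\qquad p=Re_i,\qquad p'=R^\top e_i,$$
and stack them as $y=(b_l,a_l)_l$ and $z=(p,p')$.

Consider a product $w=F_n\cdots F_1$ of at most $2L$ matrices among the $W_l$ and $W_l^\top$. Each factor satisfies $F_je_i=se_i+y_j$, where $y_j$ is a block of $y$. Telescoping gives
$$we_i=s^ne_i+w^{[s]}y,\qquad w^{[s]}y:=\sum_js^{j-1}F_n\cdots F_{j+1}y_j .$$
The matrix $w^{[s]}$ is a polynomial in $s$ whose coefficients are bounded and independent of $i$. Substituting into (1) yields
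$$\begin{aligned}
\dot b_l&=-s^{l-1}P_l^\top p-P_l^\top R\,(Q_l^\top)^{[s]}y,\\
\dot a_l&=-s^{L-l}Q_lp'-Q_lR^\top P_l^{[s]}y,\\
\dot p&=-\sum_ls^{2l-2}P_lP_l^\top p-\sum_lP_lP_l^\top R\,(Q_l^\top Q_l)^{[s]}y,\\
\dot p'&=-\sum_ls^{2L-2l}Q_l^\top Q_lp'-\sum_lQ_l^\top Q_lR^\top(P_lP_l^\top)^{[s]}y .
\end{aligned}\tag{6}$$

Now keep the trajectory $W_l(t)$ fixed, and regard (6) as a linear system with a complex parameter $s$. Let $(Y(s,t),Z(s,t))$ be its matrix solution with $Y(s,0)=0$ and $Z(s,0)=-(EV;E^\top V)$. This solution is entire in $s$. Since $E=EVV^\top$ and $E^\top=E^\top VV^\top$, uniqueness gives
$$y(t)=Y(s_i,t)V^\top e_i . \tag{7}$$

*A bound for complex $s$.* Let
$$\mathcal D=\{|s|\le2,\ |\arg s|\le\pi/(4L)\}\cup\{|s|\le2T^{-1/2}\}.$$
On $\mathcal D$ we have $\operatorname{Re}s^{2n}\ge-C/T$ for $0\le n<L$. The matrices $P_lP_l^\top$ and $Q_l^\top Q_l$ are positive semidefinite, so (6) implies
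$$\tfrac d{dt}\|Y\|_F\le C\|Z\|_F+C\rho\|Y\|_F,\qquad\tfrac d{dt}\|Z\|_F\le\tfrac CT\|Z\|_F+C\rho\|Y\|_F .$$
Recall that $\rho\le1$ is nonincreasing. Hence $N=\|Z\|_F+\sqrt\rho\,\|Y\|_F$ satisfies $\dot N\le C(\sqrt\rho+1/T)N$. This gives $\|Z\|_F\le C\varepsilon e^{C\Lambda}$, and then
$$\|Y(s,t)\|_F\le C\varepsilon Te^{C\Lambda}\qquad(s\in\mathcal D,\ t\le T). \tag{8}$$

*The subspace.* Partition $[0,1]$ into $[0,T^{-1/2}]$ and $O(\log T)$ intervals whose endpoints have ratio at most $1+c$. Each interval $I$ lies in a disc with real center whose concentric double is contained in $\mathcal D$. Define
$$\mathcal U=\sum_I\sum_{j<n}\operatorname{col}\big(\mathbf 1_I(S)\,S^jV\big),\qquad\dim\mathcal U\le Crn\log T. \tag{9}$$

The vectors (7), for $i=1,\dots,d$, are the columns of the matrix that stacks all $\Delta_l$ and $\Delta_l^\top$. Expand $Y(\cdot,t)$ in a Taylor series on each disc. The terms of degree less than $n$ contribute a matrix with row space in $\mathcal U$. By (8) and Cauchy's estimate, the term of degree $j$ on one interval contributes a matrix of Frobenius norm at most $C2^{-j}\varepsilon Te^{C\Lambda}$. Thus the projector $\Pi$ onto $\mathcal U$ satisfies
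$$\|\Delta_l(I-\Pi)\|_F+\|(I-\Pi)\Delta_l\|_F\le C2^{-n}\varepsilon T^2e^{C\Lambda}.$$
Taking $n=\lceil C(\Lambda+\log(T/\delta))\rceil$ proves Case 1.

**Case 2.** Here $\dot R=-W_2W_2^\top R-RW_1^\top W_1$. For any $t_*\ge0$ we can therefore write $R(t)=F(t)R(t_*)G(t)$, where
$$\dot F=-W_2W_2^\top F,\qquad\dot G=-GW_1^\top W_1,\qquad F(t_*)=G(t_*)=I.$$
In particular, $R(t)$ has rank $r$ for all $t$.

*Complex time.* Put $\rho_*=\rho(t_*)$. Continue the flow along a ray $t_*+\tau e^{i\vartheta}$ with $|\vartheta|\le\pi/2$. While $\|F\|,\|G\|\le2$ and the weights have moved by at most $1$, we have $\|R\|_F\le4\rho_*$. The weights have then moved by at most $C\rho_*\tau$.

At $\tau=0$, the Hermitian parts of $e^{i\vartheta}W_2W_2^\top$ and $e^{i\vartheta}W_1^\top W_1$ are positive semidefinite. They therefore stay above $-C\rho_*\tau$, and so $\|F\|,\|G\|\le\exp(C\rho_*\tau^2)$. It follows that $W_l$, $F$ and $G$ are holomorphic and bounded by $C$ on the half-disc
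$$\{t:\ \operatorname{Re}t\ge t_*,\ |t-t_*|\le3c_1\rho_*^{-1/2}\}, \tag{10}$$
for a small constant $c_1$. By local existence, the same holds on the full disc $|t-t_*|\le3c_1$.

*Covering the time axis.* Put $t_0=0$ and $h_0=c_1$, and define
$$t_{j+1}=t_j+h_j,\qquad h_j=\min\{2h_{j-1},\,c_1\rho(t_{j-1})^{-1/2}\}.$$
The sequence $h_j$ is nondecreasing. For $j\ge1$, the disc of radius $h_j$ about the midpoint of $[t_j,t_{j+1}]$ lies in (10) with $t_*=t_{j-1}$. For $j=0$, it lies in the full disc with $t_*=0$.

Among the indices with $t_j\le T$, at most $C\log T$ satisfy $h_j=2h_{j-1}$. Every other index $j\ge2$ satisfies
$$c_1=h_j\sqrt{\rho(t_{j-1})}\le4h_{j-2}\sqrt{\rho(t_{j-1})}\le4\int_{t_{j-2}}^{t_{j-1}}\sqrt\rho\,dt .$$
So at most $C(\Lambda+\log T)$ intervals cover $[0,T]$.

*The subspaces.* On each interval, $\dot W_l=\alpha(t)R(t_*)\beta(t)$, where $\alpha$ and $\beta$ are holomorphic and bounded by $C$ on the associated disc. Replace them by their Taylor polynomials of degree less than $n$. The error is at most $C2^{-n}\varepsilon$, and the rows and columns of the result lie in fixed spaces of dimension at most $nr$. Sum these spaces over the intervals and layers, and integrate in time. The total error is at most $CT2^{-n}\varepsilon$, so $n=\lceil C\log(T/\delta)\rceil$ proves Case 2.

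**Case 3.** Let $\mathcal K_0$ be the sum of the row and column spaces of $E$. Let $\mathcal K_{j+1}$ be spanned by the images of $\mathcal K_j$ under all products of at most $2L$ matrices among the $W_l(0)$ and $W_l^\top(0)$. Then $\dim\mathcal K_j\le2rC^j$. Let $\Pi_j^\perp$ project onto $\mathcal K_j^\perp$, and put
$$u_j(t)=\max_l\big(\|\Pi_j^\perp\Delta_l\|_F+\|\Pi_j^\perp\Delta_l^\top\|_F\big).$$

Substitute $W_l=W_l(0)+\Delta_l$ and $\Phi=W_{L:1}(0)+E$ into (1). Both $\dot\Delta_l$ and $\dot\Delta_l^\top$ become sums of at most $C$ products. Each product contains an update, the shift, or a transpose of one of these. The leftmost such factor is preceded by a product $w$ of initial weights, and $\Pi_{j+1}^\perp w=\Pi_{j+1}^\perp w\,\Pi_j^\perp$. Since $\Pi_j^\perp$ annihilates $E$ and $E^\top$, we get
$$u_{j+1}(t)\le C\int_0^tu_j .$$
Together with $u_0(t)\le C\varepsilon t$, this gives $u_j(t)\le\varepsilon(CT)^{j+1}/(j+1)!$ for $t\le T$. Take $j=\lceil C(T+\log(1/\delta))\rceil$. ∎

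*Proof of Corollary 1.* Lemma 1 gives $\Lambda\le4\sqrt\varepsilon/\mu\le C$ for every $T$. After time $T=C\mu^{-1}\log(\kappa/\delta)$, the weights move by at most $\delta\varepsilon/2$. Apply Theorem 1 with this $T$ and accuracy $\delta/2$. ∎

### A.2 Proof of Theorem 2

The event $\mathcal G=\{\max_l\|G_l\|\le3\}$ has probability at least $1-Le^{-d/2}$. On it, the network is $\kappa$-conditioned. Evaluate
$$A_l=P_lP_l^\top,\qquad B_l=Q_l^\top Q_l$$
at time $0$. Let $V$ be an orthonormal basis of $\operatorname{col}\bar E$, and put $\Pi^\perp=I-VV^\top$. For $U\in\mathbb R^{d\times k}$, define $Y(U)=[A_LU,\dots,A_1U]$.

We first show that the $A_l$ expand every subspace of moderate dimension.

**Lemma 2.** *There is $\tau=\gamma^C$ such that the following holds with probability at least $1-Ce^{-cd}$. For every $k\le cd$ and every $U\in\mathbb R^{d\times k}$ with orthonormal columns, fewer than $1.1k$ of the $Lk$ singular values of $\Pi^\perp Y(U)$ are below $\tau$. The same holds for $[B_LU,\dots,B_1U]$.*

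*Proof.* Fix $k$. Write $\operatorname{vol}(Y)=\det(Y^\top Y)^{1/2}$ and $p=0.95d$.

*A Gaussian estimate.* Let $g$ be a Gaussian vector in dimension $n\in[0.97d,d]$, with any mean and covariance $(\gamma^2/d)I$. A centered ball has the largest probability when the mean is zero. Hence
$$\mathbb E|g|^{-p}\le\Big(\frac d{2\gamma^2}\Big)^{p/2}\frac{\Gamma((n-p)/2)}{\Gamma(n/2)}\le(C/\gamma)^d . \tag{11}$$

*A negative moment.* Let $U$ have $\mathcal N(0,1/d)$ entries, independently of the weights. Define
$$U_L=U,\qquad U_{l-1}=W_l^\top U_l,\qquad Y_1=U_1,\qquad Y_l=[U_l,\ W_lY_{l-1}].$$
Then $Y_L=Y(U)$. Let $O_l$ be an orthonormal basis of $\operatorname{col}Y_l$. Let $\Pi_l^\perp$ project off $\operatorname{col}U_l$ for $l<L$, and off $\operatorname{col}[V,U]$ for $l=L$. Gram–Schmidt gives
$$\operatorname{vol}(\Pi^\perp Y(U))=\operatorname{vol}[V,U]\ \prod_{l<L}\operatorname{vol}(U_l)\ \prod_{l=2}^L\xi_l,\qquad\xi_l=\operatorname{vol}(\Pi_l^\perp W_lO_{l-1}). \tag{12}$$

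The matrix $U_l$ is independent of $G_l$, and $U_{l-1}$ reveals only $G_l^\top U_l$. Given $U_1,\dots,U_L$, the components of the $G_l$ orthogonal to $\operatorname{col}U_l$ are therefore independent Gaussian matrices. Moreover, $O_{l-1}$ depends only on the $U_j$ and on $W_2,\dots,W_{l-1}$.

Condition on these variables. Then $\xi_l$ is a product of at most $Lk$ successive distances. Given the preceding columns, each distance is the norm of a Gaussian vector as in (11), in dimension at least $d-r-Lk\ge0.97d$. The same applies to $\operatorname{vol}[V,U]$, with $\gamma$ replaced by $1$.

On $\mathcal G\cap\{\sigma_k(U)\ge1/2\}$ we also have $\operatorname{vol}(U_l)\ge\gamma^{Ck}$. Integrating out $l=L,\dots,2$ and then $U$, we find that
$$\mathcal I_k:=\mathbf 1_{\mathcal G}\,\mathbb E_U\big[\mathbf 1_{\sigma_k(U)\ge1/2}\operatorname{vol}(\Pi^\perp Y(U))^{-p}\big]$$
has expectation at most $\gamma^{-Ckd}$. By Markov's inequality and a union bound, with probability at least $1-2e^{-d}$,
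$$\mathcal I_k\le\gamma^{-C_1kd}\qquad\text{for all }k\le cd. \tag{13}$$

*Passing to every $U$.* Suppose that $\mathcal G$ and (13) hold, and that some orthonormal $U_*$ gives at least $1.1k$ singular values below $\tau\le1/2$. On the ball $\|U-U_*\|\le\tau$ we then have $\operatorname{vol}(\Pi^\perp Y(U))\le C^k\tau^{1.1k}$.

This ball has Gaussian measure at least $(c\tau)^{kd}$. Indeed, the centered ball of radius $3$ has measure at least $1/2$, the ratio of the two volumes is $(\tau/3)^{kd}$, and the density on our ball is at least $e^{-2kd}$ times its maximum. Consequently,
$$\mathcal I_k\ge c^{kd}\,\tau^{kd-1.1kp}=c^{kd}\,\tau^{-0.045kd}.$$
This contradicts (13) when $\tau$ is a large enough power of $\gamma$.

The claim for the $B_l$ follows by applying the same argument to the transposed network, with $V$ empty. ∎

*Proof of Theorem 2.* **Step 1: the first-order update.** Let $M=(J_0J_0^\top)^{-1}\bar E$. Then
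$$\sum_lA_lMB_l=\bar E,\qquad(J_0^\dagger\bar E)_l=P_l^\top MQ_l^\top .$$
For $k\le cd$, let $M_k=U\Sigma U'^\top$ be the rank-$k$ truncated SVD of $M$, and consider
$$H=\Pi^\perp\sum_lA_lM_kB_l=\Pi^\perp Y(U)\,(I_L\otimes\Sigma)\,[B_LU',\dots,B_1U']^\top .$$
By Lemma 2, each outer factor has all singular values at least $\tau$ after a modification of rank less than $1.1k$. So more than $(L-2.2)k\ge0.8k$ singular values of $H$ are at least $\tau^2\sigma_k(M)$. This is where we use $L\ge3$.

On the other hand, $\Pi^\perp\bar E=0$ gives $H=-\Pi^\perp\sum_lA_l(M-M_k)B_l$. Weyl's inequality then yields $\sigma_{Li+1}(H)\le L\,\sigma_{k+i+1}(M)$ for all $i\ge0$. With $i=\lfloor0.8k/L\rfloor$, we obtain
$$\sigma_{k'}(M)\ge\frac{\tau^2}L\,\sigma_k(M),\qquad k'=k+i+1\ge(1+0.8/L)\,k .$$
Start from $\sigma_1(M)\ge\|\bar E\|/L\ge1/(L\sqrt r)$ and iterate $O(\log2k)$ times. Since $P_l$ and $Q_l$ have singular values at least $\gamma^L$,
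$$\sigma_k\big((J_0^\dagger\bar E)_l\big)\ge(2rk)^{-C\log(1/\gamma)}\qquad(k\le cd). \tag{14}$$

**Step 2: shifts of fixed size.** We use Cartan's minimum modulus theorem [21, Lecture 11] in the following form. If $g$ is holomorphic with $|g|\le1$ on $\{|z|\le6\varepsilon_0\}$, then $|g(\varepsilon)|\ge|g(0)|^C$ for all $\varepsilon\in(0,\varepsilon_0)$ outside a set of measure $\varepsilon_0/(100L)$.

Take $\varepsilon_0=c\kappa^{-4L}$. For the complex shift $z\bar E$, put $X(z)=\Delta_l(\infty)/z$. By Lemma 1, $X$ is holomorphic on $|z|\le6\varepsilon_0$, with $X(0)=(J_0^\dagger\bar E)_l$ and $\|X\|\le b:=C\kappa^{2L}$.

Let $U$ and $U'$ contain the top $2k$ left and right singular vectors of $X(0)$, and define
$$g(z)=\det\big(U^\top X(z)U'/b\big).$$
Then $|g(z)|\le(\sigma_k(X(z))/b)^k\le1$. By (14), applied at index $2k$,
$$|g(0)|^{1/k}\ge(2rk)^{-C\log(1/\gamma)}.$$
Cartan's theorem and a union bound over $l$ now give (3). ∎

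### A.3 Proof of Theorem 3

We first give six linear constraints that force a matrix to have large rank. We then build a network whose second layer must satisfy them.

**The constraints.** Let $N=2^m-1$. Index the coordinates of $\mathbb R^N$ by the words $w$ over $\{1,2\}$ of length less than $m$, viewed as a binary tree. For $j=1,2$, let $\Gamma_je_w=e_{wj}$ if $w$ is not a leaf, and let $\Gamma_je_w=0$ otherwise. Let $\Omega$ project onto the non-leaves, and let $o$ project onto the root.

Define $a_i\in\mathbb R^{N\times2N}$ and $b_i\in\mathbb R^{2N\times N}$ as follows.

| $i$ | $1$ | $2$ | $3$ | $4$ | $4+j$ |
|---|---|---|---|---|---|
| $a_i$ | $[o,0]$ | $[I,0]$ | $[0,I]$ | $[I,-I]$ | $[\Gamma_j^\top,-\Omega/\sqrt2]$ |
| $b_i$ | $[o;0]$ | $[0;I]$ | $[I;0]$ | $[I;I]$ | $[\Gamma_j;\Omega]$ |

Let $Z_*=I_2\otimes\operatorname{diag}(2^{-|w|/2})$. Then $a_1Z_*b_1=o$, and $a_iZ_*b_i=0$ for $i\ge2$. For $0\le h<m$, the matrix $Z_*$ has the singular value $2^{-h/2}$ with multiplicity $2^{h+1}$. Each level of the tree thus contributes $2$ to $\|Z_*\|_F^2=2m$.

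**Lemma 3.** *Let $Z=(Z_{ij})_{i,j\le2}\in\mathbb R^{2N\times2N}$ satisfy $\|a_iZb_i\|_F\le\zeta$ for $i=2,\dots,6$. Let $x$ be the root entry of $Z_{11}$. Then the diagonal part of $Z$ is within $Cm^2\zeta$ of $xZ_*$ in Frobenius norm.*

*Proof.* Constraints 2, 3 and 4 bound $Z_{12}$, $Z_{21}$ and $Z_{11}-Z_{22}$ by $3\zeta$. Constraints 5 and 6 then give
$$\|\Gamma_j^\top Z_{11}\Gamma_j-\Omega Z_{11}\Omega/\sqrt2\|_F\le C\zeta,\qquad j=1,2.$$
So, up to an error $C\zeta$, the diagonal of $Z_{11}$ on each level is the image of the preceding level under the isometry $v\mapsto(v,v)/\sqrt2$. The error on any level is therefore at most $Cm\zeta$. Summing over the levels proves the claim. ∎

**The network.** Put $n=6N$ and $K=m^5$. Stack the $a_i$ and append zero columns to obtain $a\in\mathbb R^{n\times n}$. Concatenate the $b_i$ and append zero rows to obtain $b\in\mathbb R^{n\times n}$. Form $\hat a$ and $\hat b$ by adding $K^{-2}$ to every singular value of $a$ and $b$.

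Let $D=\operatorname{diag}(I_N,K^2I_N,\dots,K^{10}I_N)$, and set
$$P'_0=P'_1=D^2/K,\qquad P'_2=D\hat a,\qquad P'_l=I\quad(l\ge3),$$
$$Q'_1=I,\qquad Q'_2=\hat bD,\qquad Q'_l=D^2/K\quad(l\ge3).$$
The pretrained weights have size $d=2n$ and are given by
$$W_l(0)=\operatorname{diag}\big(P_l'^{-1}P'_{l-1},\ Q'_{l+1}Q_l'^{-1}\big).$$
Let $\bar E=\operatorname{diag}(o,0,\dots,0)\in\mathbb R^{n\times n}$. The shift $E$ has upper right block $\varepsilon\bar E$ and vanishes elsewhere, so it has rank one. We take $\varepsilon=K^{-C_2}$ for a large constant $C_2$.

All singular values of the weights lie in $[K^{-C},K^C]$. Multiplying the weights by $\alpha=K^{-C}$ and the target by $\alpha^L$ multiplies $\Delta(\infty)$ by $\alpha$. It produces a network and a shift satisfying the stated bounds on $\kappa$ and $\varepsilon$. The conclusions of Theorems 3 and 4 survive this rescaling, so we work without it. In these units, Lemma 1 gives
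$$\|\Delta(\infty)-J_0^\dagger E\|_F\le K^C\varepsilon^2=o(\varepsilon). \tag{15}$$

The weights are block diagonal, so $J_0$ acts separately on the four $n\times n$ blocks. On the upper right blocks $X=(X_1,\dots,X_L)$, it acts as $\sum_lP'_lX_lQ'_l=D\,\mathcal A(X)\,D$, where
$$\mathcal A(X)=\frac1KDX_1D^{-1}+\hat aX_2\hat b+\frac1KD^{-1}\Big(\sum_{l\ge3}X_l\Big)D . \tag{16}$$
Hence $J_0^\dagger E=\varepsilon X^\circ$, where $X^\circ$ is the minimum-norm solution of $\mathcal A(X)=\bar E$.

View (16) as a $6\times6$ block matrix. The first layer is amplified by at least $K$ below the diagonal, and the third layer by at least $K$ above it. On the diagonal, both are multiplied by $1/K$. If $Z$ denotes the leading $2N\times2N$ block of $X_2$, then
$$\|\mathcal A(X)_{ii}-a_iZb_i\|_F\le C\|X\|_F/K,\qquad i=1,\dots,6. \tag{17}$$

**The update.** We first bound $\|X^\circ\|_F$ by exhibiting a solution. Take $X_2=Z_*$, padded with zeros. The matrix $\bar E-\hat aX_2\hat b$ has off-diagonal blocks of norm $O(\sqrt m)$ and diagonal blocks of norm $O(\sqrt m/K^2)$. Layers 1 and 3 supply all of these blocks with updates of norm $O(\sqrt m/K)$. Therefore
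$$\|X^\circ\|_F^2\le2m+o(1).$$

Next, apply (17) to $X^\circ$. Lemma 3 then applies with $\zeta=O(\sqrt m/K)$ and $x=1+O(\zeta)$. It gives $\langle X_2^\circ,Z_*\rangle=2m+o(1)$. Combining the two estimates,
$$\|X^\circ-(0,Z_*,0,\dots,0)\|_F^2=\|X^\circ\|_F^2-2\langle X_2^\circ,Z_*\rangle+2m=o(1).$$
Together with (15), this shows that
$$\Delta(\infty)/\varepsilon=(0,Z_*,0,\dots,0)+o(1)\quad\text{in Frobenius norm}. \tag{18}$$

The squares of the top $d^\theta$ singular values of $Z_*$ sum to $2\theta m+O(1)$, which proves (4). The distance from $Z_*$ to the matrices of rank at most $2^m-2$ is $\sqrt2$. Hence $k(\infty,1/2)\ge2^m-1=d/12$. ∎

## B Proofs in Section 4

*Proof of Corollary 2.* Use the subspaces (9), and let $\mathcal P$ be the orthogonal projector onto the updates of the form (5). For $n=\lceil C(\Lambda+\log(T/\delta))\rceil$ with $C$ large, Case 1 gives
$$\|\Delta(t)-\mathcal P\Delta(t)\|_F\le\delta':=c\,\delta\varepsilon\,T^{-2}e^{-C_3\Lambda}\qquad(t\le T),$$
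where $C_3$ is the constant in the Grönwall bound below.

The adapter update $\widehat\Delta$ follows the projected flow $\dot{\widehat\Delta}=-\mathcal P\nabla\ell(W(0)+\widehat\Delta)$. The curve $\mathcal P\Delta$ satisfies the same equation up to an error $C\delta'$.

Put $u=\|\widehat\Delta-\mathcal P\Delta\|_F$. At bounded weights, the Hessian of $\ell$ is the sum of $J^\top J\succeq0$ and a term of norm at most $C\|R\|_F$. On the segment between $\widehat\Delta$ and $\mathcal P\Delta$, the residual norm is at most $\rho+C(\delta'+u)$. As long as $\delta'+u\le1/T$, we therefore have
$$\dot u\le C(\rho+1/T)\,u+C\delta' .$$
Grönwall's inequality gives $u\le CT\delta'e^{C_3\Lambda}$. For small $c$, it follows that $\delta'+u\le\delta\varepsilon/(2T)$. The condition thus persists on $[0,T]$, and $\|\widehat\Delta-\Delta\|_F\le\delta\varepsilon$. ∎

*Proof of Theorem 4.* We keep the notation and units of Appendix A.3. By (18), $\|\Delta'\|_F\le m^2\varepsilon$ for large $m$. The terms of degree at least two in $\Delta'$ contribute at most $K^C\varepsilon^2\le\varepsilon/6$ to the product.

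Let $\varepsilon X$ be the upper right blocks of $\Delta'$. Then
$$\|D(\mathcal A(X)-\bar E)D\|_F\le2/3 .$$
So the first diagonal block of $\mathcal A(X)-\bar E$ has norm at most $2/3$, and the other diagonal blocks have norm at most $K^{-4}$.

By (17), the leading block $Z$ of $X_2$ satisfies the hypothesis of Lemma 3 with $\zeta=O(m^{-3})$, and its root entry is $x\ge1/4$. The diagonal part of $Z$ is therefore within $O(1/m)$ of $xZ_*$.

Let $F$ be $2^{-(m-1)/2}$ times the projector onto the leaves, so that $\|F\|_F=1$. With $k=\operatorname{rank}\Delta_2'\ge\operatorname{rank}Z_{11}$, we conclude that
$$\tfrac15\le\langle Z_{11},F\rangle\le\|F\|\,\sqrt k\,\|Z_{11}\|_F\le2^{-(m-1)/2}\sqrt k\,m^2 .$$
Hence $k\ge2^{m-1}/(25m^4)\ge cd/\log^4d$. ∎
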